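# Invisible outliers and the limits of linear discriminant analysis in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two normal groups with a common covariance matrix, known or only bounded, are to be discriminated from a balanced sample of $N$ observations on $m$ variables. An opponent who has seen the sample replaces $k$ observations, and a rule is judged by the larger of its two error rates. Suppose that $m/N\to\infty$ and that the error without outliers has a nontrivial limit. We find the exact limiting minimax error of linear rules when $k\to\infty$. We also find that of arbitrary rules, for known covariance and, unless $m\asymp N^{3/2}$, for unknown covariance. Linear rules are minimax when $m\ll N^{3/2}$. When $m\gg N^{3/2}$, there is a range of $k$ in which no linear rule beats a coin, while a nonlinear rule loses nothing to the outliers. The least favourable outliers preserve every distance between training observations. For unknown covariance and a small fraction of outliers, the separation needed between the groups is also found, up to constants, for all $m$ and $N$.

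*AMS subject classifications:* 62H30, 62G35, 62C20

*Keywords:* Linear discriminant analysis; Projection-pursuit; Breakdown point; Minimax error; High-dimensional data

## 1. Introduction

Discriminant rules are often trained on a few dozen observations of thousands of variables. It is natural to ask how many of those observations may be wrong, and which rule should then be used.

Robust linear discriminant analysis has followed two main routes. One inserts high-breakdown estimates of location and scatter into Fisher's rule [10,11]. The other maximizes a robust index over one-dimensional projections [4,16]. Pires and Branco [16] developed the second route with many variables in mind. They left the breakdown point as a subject for research, suggesting that it depends on the distance $\Delta$ between the groups and vanishes with it (see also [19]). Both routes end with a single direction and a cut-off point. Since the Bayes rule has that form, the restriction looks harmless.

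Without outliers, accurate classification requires $\Delta^2$ of order $1+\sqrt{m/N}$ [13,15]. This is far below the squared error $m/N$ of the estimated means, so the error bounds of robust estimation [3,6] do not settle the question. Nakayama [14] describes how a fixed number of outliers affects one rule in high dimension, the hard-margin support vector machine. The work closest in spirit to ours is that of Canonne et al. [1], who show that outliers chosen after seeing the sample make it harder to test whether a mean is zero. Distribution-free learning against an opponent who also knows the point to be classified is studied in [9].

This paper determines what the best linear rule and the best arbitrary rule can achieve for two normal groups of equal size. Suppose that $m\gg N$ and that the optimal error without outliers tends to $\Phi(-t)$. If $m\ll N^2$, linear rules break down at $t^2N^2/m$ outliers, and if $m\ll N^{3/2}$ no rule does better. If $m\gg N^{3/2}$ and the covariance matrix is unknown, the best rule breaks down only at $t\sqrt{2N/\pi}$ outliers. Thus reducing the data to one projection is itself a source of non-robustness, however the projection is chosen.

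Section 2 describes the problem and the rules. Section 3 contains the theorems, Section 4 compares breakdown points, and Section 5 concludes. All proofs are in the Appendix.

## 2. Description of the problem and of the rules

### 2.1. Two groups with a contaminated training sample

There are $N=2n$ independent observations $x_i\sim\mathcal N_m(\mu_{s_i},\Sigma)$, with $n$ labels $s_i=+1$ and $n$ labels $s_i=-1$. The means are unknown and $|\mu_+-\mu_-|=\Delta$, where $|\cdot|$ is the Euclidean norm. Two models are considered.

- **(K)** $\Sigma=I$. Any known covariance matrix reduces to this case, with $\Delta$ the Mahalanobis distance.
- **(U)** $\Sigma$ is unknown and $0\prec\Sigma\preceq I$.

As in the replacement breakdown point [7], we observe $\tilde x_1,\dots,\tilde x_N$, where $\tilde x_i=x_i$ except for at most $k=\varepsilon N$ indices. The indices and the new values may be random and may depend on the parameters and on the clean sample. They do not depend on the new observation $x_0\sim\mathcal N_m(\mu_y,\Sigma)$ or on any randomization used by the rule.

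The *risk* of a rule is the supremum of its probability of misclassifying $x_0$, taken over the parameters, the group $y=\pm1$ and the contamination. Let $R_K$ and $R_U$ be the infima of the risk over all rules in the two models.

A rule is *linear* if it has the form $\operatorname{sign}(a^Tx_0+a_0)$, where $a\neq0$ and $a_0$ are arbitrary, possibly randomized, functions of the training sample. The infima over linear rules are $R_K^{\rm lin}$ and $R_U^{\rm lin}$. A random sign shows that all four quantities are at most $1/2$.

Put

$$t_N=\frac{\Delta^2}{4}\sqrt{\frac Nm},\qquad \kappa_N=\frac{k}{\sqrt N},\qquad \rho_N=\frac{m}{N^{3/2}},\qquad \beta_N=\sqrt{\kappa_N\rho_N}=\frac{\sqrt{km}}{N}.$$

The limit theorems use the following condition.

**(A)** $N\to\infty$, $m/N\to\infty$, $t_N\to t\in(0,\infty)$, and $\kappa_N,\rho_N,\beta_N$ have limits $\kappa,\rho,\beta$ in $[0,\infty]$.

Throughout, $\xi$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $\|g\|_\varphi^2=Eg(\xi)^2$.

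### 2.2. The rules

High-dimensional samples lie close to a regular simplex [8]. The first step removes observations that spoil this shape. It is a variant of spectral filtering [6], which is applied to samples with more variables than observations in [1].

For $S\subset\{1,\dots,N\}$, let $V_S$ be the space of vectors in $\mathbb R^N$ that are supported on $S$ and sum to zero.

**Definition 1** (trimming). Start with $S=\{1,\dots,N\}$ and repeat the following $T$ times. Find unit eigenvectors $v,v'$ for the largest and smallest eigenvalues of the form $u\mapsto|\sum u_i\tilde x_i|^2$ on $V_S$. Delete one index from $S$, choosing $i$ with probability $(v_i^2+v_i'^2)/2$. Finally, delete $T$ more indices so that $n-T$ remain in each group. Let $\bar x_S$ be the mean of the retained observations. $\square$

**Definition 2.** The *centroid rule*, the *score rule* and the *vote* classify $x_0$ by the signs of

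$$W=\sum_{i\in S}s_i\langle\tilde x_i,\,x_0-\bar x_S\rangle,$$

$$W_\psi=\sum_{i\in S}s_i\,\psi(v_i-\nu),\qquad v_i=\frac{\langle\tilde x_i,\,x_0-\bar x_S\rangle}{\sqrt m},\quad \nu=\operatorname*{median}_{i\in S}v_i,$$

$$W_{\rm vote}=\frac1{n^2}\sum_{s_i=1}\ \sum_{s_j=-1}\operatorname{sign}\big(|x_0-\tilde x_j|^2-|x_0-\tilde x_i|^2\big),$$

respectively. Here $\psi$ is odd and bounded, with two bounded derivatives. $\square$

Only the first rule is linear. The vote is the Mann–Whitney statistic of the distances from $x_0$ to the two samples. It projects $x_0$ on the directions $\tilde x_i-\tilde x_j$, which are the candidates in the first algorithm of [16]. That algorithm keeps the best candidate, whereas the vote uses them all.

## 3. Theoretical properties

### 3.1. Invisible outliers

All the lower bounds with outliers come from one construction.

**Proposition 1.** Let $m\ge100N$ and $0\le h<1$. Let $\Sigma=I-hP$, where $P$ is an orthogonal projection of rank $2N$ that annihilates $\mu_+-\mu_-$. Put

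$$\lambda=\big(\sqrt{m-2N-1}-2\sqrt N\big)^2\in[m/2,\,m].$$

With probability at least $1-e^{-N/2}$, the clean sample has the following property. For each $y$, each index set $B$ and each $b\in\mathbb R^N$ supported on $B$ with

$$\big(\sqrt N+\sqrt{|B|}\big)\,|b|\le(1-h)\sqrt\lambda, \tag{1}$$

the observations in $B$ can be replaced so that

1. $|\tilde x_i-\tilde x_j|=|x_i-x_j|$ for all $i,j$;
2. $|\tilde x_i-\mu_y|^2=|x_i-\mu_y|^2+2\sqrt\lambda\,b_i$ for all $i$;
3. $|\Sigma^{1/2}\sum u_i\tilde x_i|^2=|\Sigma^{1/2}\sum u_ix_i|^2-\lambda h^2\sum_{i\in B}u_i^2$ whenever $\sum u_i=0$. $\square$

The contaminated sample is congruent to the clean one, so no diagnostic invariant under rigid motions can notice the change. Its position relative to future observations is nevertheless different.

### 3.2. Linear rules

**Theorem 1.** Under (A), if $k\to\infty$, then $R_K^{\rm lin}$ and $R_U^{\rm lin}$ both converge to

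$$\Phi\big(-(t-\beta)_+\big). \tag{2}$$

If $\beta<t$, the centroid rule with $T=\lceil\sqrt{(k+1)N}\,\rceil$ attains the limit. The upper bound does not require $k\to\infty$. $\square$

The lower bound covers every projection-pursuit rule of [16], whatever the index and the algorithm. It also covers linear plug-in rules, and it allows preliminary selection of variables or of principal components.

### 3.3. Arbitrary rules

For a finite positive measure $H$ on $\mathbb R$, put

$$\ell_b(x)=e^{-b^2/2}\sinh(bx),\qquad g_H(x)=tx-\int\ell_b(x)\,dH(b).$$

Define

$$D(t,\kappa,\rho)=\min\Big\{\|g_H\|_\varphi:\ H(\mathbb R)\le\kappa,\ \int b^2\,dH\le\rho\Big\}. \tag{3}$$

The first constraint counts the outliers. The second is the limiting form of (1).

**Theorem 2.** Assume (A).

(i) If $\rho=0$, then $R_K$ and $R_U$ converge to (2). Linear rules are therefore asymptotically minimax.

(ii) If $0<\rho\le\infty$ and $\kappa<\infty$, then

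$$R_K\to\Phi\big(-D(t,\kappa,\rho)\big),$$

and score rules come arbitrarily close to this limit. If moreover $\kappa>0$, then $D(t,\kappa,\rho)>(t-\beta)_+$, so linear rules are not asymptotically minimax.

(iii) If $\rho>0$ and $\kappa=\infty$, then $R_K\to1/2$. $\square$

For unknown covariance and $\rho=\infty$, the answer is explicit. Let $\psi_c(x)=\max\{-c,\min(x,c)\}$ be Huber's function.

**Theorem 3.** Assume (A) with $\rho=\infty$. If $\kappa\ge t\sqrt{2/\pi}$, then $R_U\to1/2$. Otherwise

$$R_U\to\Phi\big(-t\,\|\psi_c\|_\varphi\big),\qquad\text{where}\quad 2t\,E(\xi-c)_+=\kappa,$$

with $c=\infty$ when $\kappa=0$. Score rules with smoothed Huber functions come arbitrarily close to this limit. $\square$

**Remarks.** (1) Let $k\to\infty$ with $N^2/m\ll k\ll\sqrt N$, which is possible whenever $m\gg N^{3/2}$. Then $R_K^{\rm lin}\to1/2$, while $R_U\to\Phi(-t)$, the limit without outliers.

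(2) The constant in Theorem 3 is that of Huber's robust test [12] in shrinking neighbourhoods [17]. Without its second constraint, (3) corresponds to univariate mean-shift contamination, of the kind studied in [2]. The contribution here is the reduction of discrimination to such univariate problems, together with the second constraint.

### 3.4. Finite samples

Put

$$\Theta=1+\sqrt{\frac mN}+\min\Big\{\frac{\sqrt\varepsilon\,m}{N},\ \varepsilon\sqrt m\Big\},\qquad \Theta^{\rm lin}=1+\sqrt{\frac mN}+\min\Big\{\frac{\sqrt\varepsilon\,m}{N},\ \sqrt{\varepsilon m}\Big\}.$$

**Theorem 4.** For each $\delta\in(0,1/4)$ there are positive constants $c_0,C_0,\varepsilon_0$ such that, for all $m$, $n$ and $k\le\varepsilon_0N$,

$$\Delta^2\ge C_0\Theta\ \Rightarrow\ R_U\le\delta,\qquad\quad \Delta^2\le c_0\Theta\ \Rightarrow\ R_U\ge\tfrac12-\delta.$$

The same holds for $R_K^{\rm lin}$ and $R_U^{\rm lin}$ with $\Theta^{\rm lin}$ in place of $\Theta$. The upper bounds are attained by the vote or the centroid rule, the latter possibly applied to a random subsample. $\square$

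**Remark.** The total error with equal prior probabilities lies between one half of the larger error rate and that rate. Theorem 4 therefore also holds for the total error, with $1/4-\delta$ in place of $1/2-\delta$.

## 4. Breakdown points and comparison of the rules

Under (A), call $\varepsilon^*$ the optimal breakdown point of a class of rules if, whenever $\varepsilon/\varepsilon^*\to r$, the minimax risk stays below $1/2$ for $r<1$ and tends to $1/2$ for $r\ge1$. Solving $\beta=t$ and $\kappa=t\sqrt{2/\pi}$ in Theorems 1–3 gives Table 1.

**Table 1.** Optimal breakdown points in model (U), under (A).

| Rules | Dimension | $\varepsilon^*$ |
|---|---|---|
| Linear | $m\ll N^2$ | $(N\Delta^2/(4m))^2$ |
| All | $m\ll N^{3/2}$ | $(N\Delta^2/(4m))^2$ |
| All | $m\gg N^{3/2}$ | $\Delta^2/\sqrt{8\pi m}$ |

The table quantifies the dependence on $\Delta$ anticipated in [16]. It also shows a dependence on the number of variables that no choice of univariate estimators can remove.

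The gap between the two classes can be complete. Take $m=N^2$, $\Delta^2=N^{2/3}$ and $k=\lfloor\sqrt N\rfloor$. Then $\Theta\asymp N^{1/2}$ and $\Theta^{\rm lin}\asymp N^{3/4}$. By Theorem 4, $R_U\to0$ and $R_K^{\rm lin}\to1/2$, although the Bayes rule is linear.

## 5. Concluding remarks

In the problem studied here, $m\asymp N^{3/2}$ separates two situations. Below it, trimming followed by a linear rule is optimal. Above it, one should also bound the effect of each training observation on the particular point being classified.

The results concern normal groups of equal size and outliers that may depend on the clean sample. For unknown covariance and $m\asymp N^{3/2}$, Theorem 4 gives the order of the required separation, but the exact limiting error has not been determined.

## Appendix. Proofs

Take the midpoint of the means as origin. Write $\mu=\mu_+$, $\alpha=|\mu|=\Delta/2$, $x_i=s_i\mu+z_i$ and $x_0=y\mu+z_0$. The matrices $X,\tilde X,Z$ have rows $x_i,\tilde x_i,z_i$. Let $Q$ be the projection on the vectors of $\mathbb R^N$ with zero sum. Bars denote averages, TV is total variation distance, and $C$ is a constant that may change from line to line.

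Under (A), $\alpha^2N/m\to0$ and $\lambda/m\to1$. We use the Gaussian Poincaré inequality: if $\Sigma\preceq I$, a 1-Lipschitz function of a $\mathcal N(0,\Sigma)$ vector has variance at most 1.

### A.1. Proof of Proposition 1

Let $P'$ project on the orthogonal complement of $\mu$ and of the range of $P$. The smallest singular value of an $N\times m'$ standard normal matrix is below $\sqrt{m'}-\sqrt N-x$ with probability at most $e^{-x^2/2}$ [5]. Hence the event $\Omega=\{ZP'Z^T\succeq\lambda I\}$ has probability at least $1-e^{-N/2}$.

Work on $\Omega$ and put $p_i=x_i-y\mu$. The Gram matrix $\Gamma$ of the vectors $(I-P)p_i$ satisfies $\Gamma\succeq\lambda I$. With $I_B$ the diagonal indicator matrix of $B$, set

$$\Gamma'=\Gamma+\sqrt\lambda\,(b\mathbf 1^T+\mathbf 1b^T)-\lambda hI_B .$$

The least eigenvalue of $b\mathbf 1^T+\mathbf 1b^T$ is $\mathbf 1^Tb-\sqrt N|b|$, so (1) gives $\Gamma'\succeq0$. Also, $\Gamma'$ and $\Gamma$ agree on $B^c\times B^c$. The $N$-dimensional span of the $(I-P)p_i$ therefore contains vectors $p'_i$ with Gram matrix $\Gamma'$ such that $p'_i=(I-P)p_i$ for $i\notin B$.

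Choose orthonormal vectors $e_i$, $i\in B$, in the range of $P$ and orthogonal to all $Pp_j$. Put $e_i=0$ for $i\notin B$, and define

$$\tilde x_i=y\mu+\tilde p_i,\qquad \tilde p_i=p'_i+Pp_i+\sqrt{\lambda h}\,e_i .$$

The Gram matrix of the $\tilde p_i$ is that of the $p_i$ plus $\sqrt\lambda(b\mathbf 1^T+\mathbf 1b^T)$. This gives properties 1 and 2. The Gram matrix of the $P\tilde p_i$ is that of the $Pp_i$ plus $\lambda hI_B$, which gives property 3. $\square$

Two further facts will be needed. All $\tilde p_i$ lie in the space $\mathcal U$ spanned by $\mu$, the $z_i$ and the range of $P$, whose dimension is at most $3N+1$. Their average $p^*$ satisfies

$$|p^*|^2=|\bar z-y\mu|^2+2\sqrt\lambda\,\bar b. \tag{4}$$

### A.2. Lemmas for the lower bounds

In the setting of Proposition 1, let $J\sim\text{Bernoulli}(p)$, a real variable $U$ and $\xi$ be independent. Let $(J_i,U_i)$ be independent copies of $(J,U)$, and put

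$$B=\{i:J_i=1\},\qquad b_i=ys_iJ_iU_i .$$

Let $\pi_0$ be the probability that $|B|>k$ or that (1) fails. Set

$$\theta=\frac{\alpha^2}{\sqrt\lambda},\qquad \eta=pE|U|+\frac1{\sqrt N}+(1+\alpha)\sqrt{\frac{N}{m(1-h^2)}} .$$

Let $f$ be the density of $\theta-JU+\sqrt{1-Jh^2}\,\xi$, and let $f_-(x)=f(-x)$.

**Lemma 1.** (a) We have

$$R_U\ge\tfrac12\big[1-\mathrm{TV}(f^{\otimes N},f_-^{\otimes N})\big]-C(\pi_0+\eta).$$

If $h=0$, the same bound holds for $R_K$.

(b) If $h=0$ and $U\equiv u\ge0$, then

$$R_K^{\rm lin}\ge\Phi\big(-\sqrt N\,|\theta-pu|\big)-C(\pi_0+\eta+u\sqrt p).$$

**Proof.** Apply the contamination of Proposition 1 when $\Omega$, (1) and $|B|\le k$ all hold. Otherwise leave the sample unchanged; this has probability at most $\pi_0+e^{-N/2}$.

*Symmetrization.* There is a rigid motion $O_y$ with $O_y\tilde x_i=x_i$ for all $i$. Compose it with an independent Haar orthogonal transformation that fixes the affine hull $\mathcal A$ of the $x_i$ pointwise.

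Let $M$ be an independent rigid motion with Haar orthogonal part and $\mathcal N(0,\sigma^2I)$ translation. Moving the whole experiment by a fixed rigid motion gives another admissible experiment. The risk of any rule is thus at least its error probability on $(M\tilde X,Mx_0)$.

Given $O_y$, the total variation distance between $M$ and $MO_y$ tends to 0 as $\sigma\to\infty$. It therefore suffices to bound, uniformly in $\sigma$, the error on $(MX,\,MO_yx_0)$ averaged over $y=\pm1$. The training sample is now the same for both values of $y$.

*(a)* Given $X$, the law of $O_yx_0$ is obtained from that of $d=(|x_0-\tilde x_i|^2)_i$ by a kernel not depending on $y$. Indeed, $d$ determines its projection on $\mathcal A$ and its distance to $\mathcal A$, and the remaining direction is uniform. We must therefore bound the total variation distance between the two conditional laws of $d$.

With $A_i=|x_i|^2+\alpha^2$, property 2 gives

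$$|\tilde p_i|^2=A_i-2y\big(s_i\alpha^2+\langle z_i,\mu\rangle\big)+2\sqrt\lambda\,b_i, \tag{5}$$

and $d_i=|\tilde p_i|^2-2\langle\tilde p_i,z_0\rangle+|z_0|^2$. Given $X$, the vector $d$ is equivalent to the pair $(Y,\bar d)$, where $Y=Q(A-d)/(2\sqrt\lambda)$.

The squared norm of the component of $z_0$ orthogonal to $\mathcal U$ is a variable $\chi^2$ with at least $m/2$ degrees of freedom. It is independent of the component $z_0'$ in $\mathcal U$. We have $\bar d=\bar A+E(|z_0'|^2\mid X)+\chi^2+r$, where

$$r=-2y\langle\bar z,\mu\rangle+2\sqrt\lambda\,\bar b-2\langle p^*,z_0'\rangle+|z_0'|^2-E(|z_0'|^2\mid X).$$

By (4) and $E|\bar b|\le pE|U|$, we have $E|r|\le C\eta\sqrt m$. The density of $\chi^2$ is unimodal and bounded by $C/\sqrt m$, and $\chi^2$ is independent of $(Y,r)$ given $X$. Deleting $r$ therefore costs at most $C\eta$ in total variation. After that, $\bar d$ carries no information about $y$.

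Given $X$ and the $(J_i,U_i)$, property 3 shows that $Y$ is normal with mean and covariance

$$Q\big(y\theta s-b+yZ\mu/\sqrt\lambda\big),\qquad Q\big(X\Sigma X^T/\lambda-h^2I_B\big)Q .$$

On $\Omega$, $X\Sigma X^T\succeq\lambda I$. Up to an error $\pi_0$, the law of $Y$ given $X$ is thus that of

$$Q\big[(ys_i\zeta_i)_i+yZ\mu/\sqrt\lambda\big]+Y'.$$

Here the $\zeta_i$ are independent with density $f$, and $Y'$ is an independent normal vector whose law does not depend on $y$.

Deleting the term in $Z\mu$ costs at most $E|Z\mu|/\sqrt{\lambda(1-h^2)}\le C\eta$. What remains depends on $y$ only through $(y\zeta_i)_i$, which has law $f^{\otimes N}$ or $f_-^{\otimes N}$. This proves (a).

*(b)* Use the same $J_i$ for both $y$. The rule computed from $MX$ and composed with $M$ is the sign of an affine function with unit gradient $a$. Given $X$, this function is independent of the $J_i$ and of the Haar transformation about $\mathcal A$.

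Put $o_y=O_y(y\mu)$. Conditionally, $O_yx_0\sim\mathcal N(o_y,I)$, so the average of the two errors is at least $\Phi(-\frac12\langle a,o_+-o_-\rangle_+)$.

Write $a=X^Tw+a^\perp$, with $\sum w_i=0$ and $a^\perp$ orthogonal to $\mathcal A$. On $\Omega$, $\lambda|w|^2\le1$. Since $|x_i-o_y|=|\tilde p_i|$, (5) gives

$$\tfrac12\langle a,o_+-o_-\rangle=\sqrt\lambda(\theta-pu)w^Ts+w^TZ\mu-\sqrt\lambda\,u\sum_i w_is_i(J_i-p)+\tfrac12\langle a^\perp,o_+-o_-\rangle .$$

The first term is at most $\sqrt N|\theta-pu|$. The next two have expected absolute values at most $C\eta$ and $u\sqrt p$. The displacement of $o_y$ from $\mathcal A$ has length at most $|p^*|$ and a uniform direction in at least $m-N$ dimensions. By (4), the last term has expected absolute value at most $C\eta$. As $\Phi$ is Lipschitz, (b) follows. $\square$

**Lemma 2.** Assume (A) and let $h$ be fixed. Suppose that $p$, $pE|U|$ and $\pi_0$ tend to 0, and that

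$$g_N:=\sqrt N\,\frac{f-f_-}{2\varphi}\to g\quad\text{in }L^2(\varphi).$$

Then $\liminf R_U\ge\Phi(-\|g\|_\varphi)$. If $h=0$, the same holds for $R_K$.

**Proof.** Let $\bar f=(f+f_-)/2$, so that $\bar f\ge(1-p)e^{-\theta^2/2}\varphi$. The two densities are $\bar f\,(1\pm u_N/\sqrt N)$, with $u_N=g_N\varphi/\bar f$. Under $\bar f$, the $u_N$ have mean zero, uniformly integrable squares and variance at most $\|g\|_\varphi^2+o(1)$.

Pass to a subsequence along which the variance tends to $\sigma^2$. By Lindeberg's theorem, the two likelihood ratios with respect to $\bar f^{\otimes N}$ converge jointly in law to $e^{\pm\sigma\xi-\sigma^2/2}$. The ratios and their limits have mean 1, so the ratios are uniformly integrable. Hence $\mathrm{TV}(f^{\otimes N},f_-^{\otimes N})\to2\Phi(\sigma)-1$. Since $\eta\to0$, Lemma 1(a) completes the proof. $\square$

### A.3. Lemmas for the upper bounds

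We work in model (U), with $k\le T\le N/8$ and $\gamma=T/N$. Put $\tau=\operatorname{tr}\Sigma\le m$ and

$$L=\|XX^T-\tau I\|+N\alpha^2,\qquad L'=2\sqrt N|Z\mu|+|\langle Z^Ts,\bar z\rangle| .$$

For a unit vector $u$, the variable $|Z^Tu|^2-\tau$ exceeds $2\sqrt{mx}+2x$ in absolute value with probability at most $2e^{-x}$. A $1/4$-net with at most $9^N$ points gives $E\|ZZ^T-\tau I\|\le C(\sqrt{mN}+N)$. Since $X=Z+s\mu^T$, and $Z^Ts$ is independent of $\bar z$,

$$EL\le C\big(\sqrt{mN}+N+N\alpha^2\big),\qquad EL'\le2N\alpha+\sqrt m. \tag{6}$$

Let $q(u,v)=u^T(XX^T-\tau I)v$, and define $\tilde q$ in the same way from $\tilde X$. From now on, $G$ and $B$ are the unaltered and the replaced indices in $S$.

**Lemma 3.** Given the clean and observed samples, with probability at least $1-20k/T$ (probability 1 if $k=0$) the trimmed set satisfies

$$|\tilde q(u,v)|\le2L|u||v|\qquad(u,v\in V_S). \tag{7}$$

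**Proof.** The norm $\Lambda$ of $\tilde q$ on $V_S$ cannot increase when an index is deleted. Suppose that $\Lambda>2L$ at some step. One of the two extreme eigenvectors, say $v$, satisfies $\tilde q(v,\cdot)=\pm\Lambda\langle v,\cdot\rangle$ on $V_S$.

Write $v=v^{(1)}+v^{(2)}$, where $v^{(1)}$ is the projection on $V_G$. Since $\tilde q=q$ on $V_G$,

$$\Lambda|v^{(1)}|^2=|\tilde q(v,v^{(1)})|\le L|v^{(1)}|^2+\Lambda|v^{(1)}||v^{(2)}| .$$

Thus $|v^{(2)}|\ge|v^{(1)}|/2$, and $|v^{(2)}|^2\ge1/5$. The vector $v^{(2)}$ equals $v$ on $B$, is constant on $G$ and sums to zero. As $|G|\ge k$, this gives $|v^{(2)}|^2\le2\sum_Bv_j^2$.

Such a step therefore deletes an outlier with probability at least $1/20$, and the expected number of such steps is at most $20k$. If (7) fails, all $T$ steps were of this kind. Apply Markov's inequality. $\square$

For the final set, $|G|\ge(1-3\gamma)N$. Put $u_0=\mathbf 1_S/|S|-\mathbf 1_G/|G|$ and $u_1=\mathbf 1/N-\mathbf 1_G/|G|$. Both are orthogonal to $V_G$, and

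$$\bar x_S=\bar x_G+\tilde X^Tu_0,\quad |u_0|^2\le\frac{4\gamma}{N},\quad |u_1|^2\le\frac{6\gamma}{N},\quad |\bar x_G|^2\le(1+6\gamma)\frac{m+L}{N}. \tag{8}$$

**Lemma 4.** Suppose that (7) holds. Given the samples and $S$, the variable $yW$ is normal, with variance at most $N(m+2L)$ and mean at least

$$N\alpha^2-(1+C\gamma^{1/4})\sqrt\varepsilon\,m-C\gamma^{1/4}L-L' .$$

**Proof.** Let $s_S\in V_S$ be the restriction of $s$ to $S$, and put $a=\tilde X^Ts_S$. The variance is at most $|a|^2\le N(m+2L)$.

Write $s_S=s'+s''$, where $s'$ is the projection on $V_G$. Since $|\sum_Gs_i|\le k$,

$$|s-s'|^2=N-|s'|^2\le4\gamma N,\qquad |s''|^2\le(1+2\gamma)k,\qquad |\langle s_S,u_0\rangle|\le2\varepsilon .$$

The mean of $yW$ is

$$s'^TX\mu-y\langle X^Ts',\bar x_G\rangle+\langle\tilde X^Ts'',\mu\rangle-y\langle\tilde X^Ts'',\bar x_G\rangle-y\langle a,\tilde X^Tu_0\rangle .$$

The first term is at least $(1-4\gamma)N\alpha^2-\sqrt N|Z\mu|$. For the second, $\langle X^Ts',\bar x_G\rangle=q(s',\mathbf 1_G/|G|)$ is within $C\sqrt\gamma L$ of

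$$q(s,\mathbf 1/N)=\mathbf 1^TZ\mu+\langle Z^Ts,\bar z\rangle.$$

By (7), (8) and $N\alpha^2\le L$, the last three terms are bounded in absolute value by

$$\sqrt{2\varepsilon L(m+2L)}\le C\gamma^{1/4}(L+\sqrt\varepsilon\,m),\qquad (1+6\gamma)\sqrt\varepsilon\,(m+2L),\qquad 2\varepsilon m+4\sqrt\gamma L,$$

respectively. Add these bounds and use $\varepsilon\le\gamma$. $\square$

**Lemma 5.** Assume (A) with $\kappa<\infty$, and let $T=\lfloor N^{3/5}\rfloor$. Along any sequence of parameters and contaminations with $\operatorname{tr}\Sigma^2/m\to\omega^2$,

$$yW_\psi/\sqrt N=t\,E\psi'(\omega\xi)+Y_N+A_N+o_P(1),$$

where $Y_N\to\mathcal N(0,E\psi^2(\omega\xi))$ in law and $|A_N|\le\kappa_N\sup|\psi|$.

In model (K), $A_N=-\int\Psi\,dH_N+o_P(1)$, where $\Psi(b)=E\psi(b+\xi)$. Here $H_N$ is a random measure with mass at most $\kappa_N$ and second moment at most $(1+o_P(1))\rho_N$.

**Proof.** Inequality (7) holds with probability tending to 1. Also $L=O_P(\sqrt{mN})$ and $|G^c|=O(N^{3/5})$. Define

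$$A_N=yN^{-1/2}\sum_{j\in B}s_j\psi(v_j-\nu).$$

*The unaltered scores.* The vector $w=y\mu+z_0-\bar z$ is independent of the $z_i-\bar z$. Put $\omega_N^2=w^T\Sigma w/m$, which tends to $\omega^2$ in probability. Given $w$, draw an auxiliary $\zeta_0\sim\mathcal N(0,\omega_N^2/N)$. Then

$$\zeta_i=\langle z_i-\bar z,w\rangle/\sqrt m+\zeta_0,\qquad i=1,\dots,N,$$

are conditionally independent $\mathcal N(0,\omega_N^2)$ variables.

We have $x_0-\bar x_S=w+(\bar z-\bar x_S)$. For $u\in V_G$, (7) and (8) give

$$|\langle X^Tu,\bar z-\bar x_S\rangle|=|q(u,u_1)-\tilde q(u,u_0)|\le CL\sqrt{\gamma/N}\,|u|=o_P(\sqrt m)\,|u| .$$

Moreover $\langle\mu,w\rangle=y\alpha^2+O_P(\alpha)$. Hence, for some random $\nu_0$,

$$v_i=\nu_0+\zeta_i+ys_it_N/\sqrt N+r_i\quad(i\in G),\qquad \sum_Gr_i^2=o_P(1). \tag{9}$$

*The median.* With probability tending to 1, at most $N/2-N^{3/4}/10$ of the $\zeta_i$ exceed $N^{-1/4}$. Only $o_P(\sqrt N)$ of the $|r_i|$ do so. The lower tail is symmetric, $k=O(\sqrt N)$ and $|S|/2=N/2-T$. It follows that $|\nu-\nu_0|\le3N^{-1/4}$ with probability tending to 1.

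*Expansion.* Deleting the $r_i$ changes the sum over $G$ by $o_P(\sqrt N)$. Put $a=\nu-\nu_0$. Taylor's formula, the law of large numbers and $|a||G^c|=o_P(\sqrt N)$ give

$$\sum_Gs_i\psi(v_i-\nu)=y\sqrt N\,tE\psi'(\omega\xi)+\sum_{i=1}^Ns_i\psi(\zeta_i-a)-\sum_{G^c}s_i\psi(\zeta_i)+o_P(\sqrt N).$$

For each fixed $a'$, $E|\sum_{i=1}^N s_i\psi'(\zeta_i-a')|\le C\sqrt N$, because the labels are balanced. Integrating over $|a'|\le3N^{-1/4}$ shows that $a$ may be replaced by 0. The variable $Y_N=yN^{-1/2}\sum_{i=1}^N s_i\psi(\zeta_i)$ has the stated normal limit.

For the sum over $G^c$, put $\zeta_i'=\langle z_i-\bar z,z_0\rangle/\sqrt m$. Then $E\sum_i(\zeta_i-\zeta'_i)^2=O(1)$, so replacing $\zeta_i$ by $\zeta_i'$ costs $O_P(|G^c|^{1/2})$. Given the samples and $S$, the sum $\sum_{G^c}s_i\psi(\zeta'_i)$ is an odd function of $z_0$ with Lipschitz constant at most $C|G^c|^{1/2}\|Z\|/\sqrt m$. By the Poincaré inequality it is $o_P(\sqrt N)$. This proves the first assertion.

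*The outliers in model (K).* By (9), $\nu-\bar v_G=o_P(1)$. In $A_N$ we may thus replace $v_j-\nu$ by

$$v_j-\bar v_G=\langle\tilde x_j-\bar x_G,\,x_0-\bar x_S\rangle/\sqrt m .$$

By (7), with $\tau=m$, the vectors $(\tilde x_j-\bar x_G)/\sqrt m$, $j\in B$, have Gram matrix $I+o_P(1)$ in operator norm. Given the samples and $S$, these scores are therefore jointly normal with covariance $I+o_P(1)$. By (7) and (8), their means $b_j$ satisfy

$$\sum_Bb_j^2\le(1+o_P(1))\,|y\mu-\bar x_S|^2\le(1+o_P(1))\,m/N .$$

The Poincaré inequality gives $A_N=yN^{-1/2}\sum_Bs_j\Psi(b_j)+o_P(1)$. Let $H_N$ put mass $N^{-1/2}$ at each point $-ys_jb_j$. Since $\Psi$ is odd, the proof is complete. $\square$

### A.4. Proof of Theorem 1

If $\beta\ge t$, the upper bound is trivial. If $\beta<t$, then $\varepsilon\to0$, $\gamma\to0$ and $k/T\to0$. By (6) and Lemmas 3 and 4, $yW/\sqrt{mN}$ has conditional mean at least $t-\beta-o_P(1)$ and conditional variance at most $1+o_P(1)$. This holds uniformly over model (U), which gives the upper bound.

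For the lower bound we may assume $k=o(N)$. This is automatic if $\beta<\infty$. If $\beta=\infty$, then $k$ can be reduced while keeping $k\to\infty$ and $\beta=\infty$, because $m/N\to\infty$.

Fix $r\in(0,1)$ and take

$$h=0,\qquad \beta'=r\min(t,\beta),\qquad p=\frac{rk}N,\qquad U\equiv u=\frac{\beta'}{p\sqrt N}. \tag{10}$$

Then $|B|/k\to r$ in probability. If $\beta=0$, then $b=0$. Otherwise

$$N|b|^2/m=(1+o_P(1))\,\beta'^2/(r\beta_N^2)\le r+o_P(1).$$

Thus $\pi_0\to0$. Also $\eta\to0$ and $u\sqrt p=\beta'/\sqrt{rk}\to0$. Lemma 1(b) gives $\liminf R_K^{\rm lin}\ge\Phi(-(t-\beta'))$. Let $r\to1$. $\square$

### A.5. Proof of Theorem 2

We use the identity $\|\ell_b-bx\|_\varphi^2=\sinh(b^2)-b^2$, which is $O(b^6)$ as $b\to0$.

*(i)* The upper bound is contained in Theorem 1. If $\beta=0$, apply Lemma 2 with $p=h=0$. If $\beta>0$, use (10). Since $\rho=0$, we have $k/\sqrt N\to\infty$ and hence $u\to0$. Therefore

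$$g_N=\sqrt N\big[(1-p)\ell_\theta+p\,\ell_{\theta-u}\big]\to(t-\beta')x .$$

Apply Lemma 2 and let $r\to1$.

*(ii) Upper bound.* The set $\mathcal H$ of measures in (3) is convex and vaguely compact. For odd $\psi\in C_c^\infty$, put

$$F(\psi,H)=E[\psi(\xi)g_H(\xi)]=tE\psi'(\xi)-\int\Psi\,dH .$$

This is affine and continuous in $H$, since $\Psi$ vanishes at infinity. Moreover

$$\sup_\psi\big[2F(\psi,H)-\|\psi\|_\varphi^2\big]=\|g_H\|_\varphi^2\in[0,\infty].$$

The right side is thus lower semicontinuous in $H$, and the minimum in (3) is attained. The expression in brackets is concave in $\psi$. Sion's minimax theorem [18], for convex–concave functions with one compact domain, gives

$$\sup_\psi\ \min_{H\in\mathcal H}\big[2F(\psi,H)-\|\psi\|_\varphi^2\big]=D^2 .$$

For $0<D'<D$ there is therefore a $\psi\ne0$ with

$$\min_{H\in\mathcal H} F(\psi,H)\ge\tfrac12\big(D'^2+\|\psi\|_\varphi^2\big)\ge D'\|\psi\|_\varphi .$$

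Apply Lemma 5 with $\omega=1$. If $\kappa>0$, a multiple $(1-o_P(1))H_N$ belongs to $\mathcal H$. If $\kappa=0$, the mass of $H_N$ tends to 0. In both cases

$$yW_\psi/\sqrt N\ge D'\|\psi\|_\varphi+Y_N-o_P(1),$$

so the limiting risk is at most $\Phi(-D')$.

*Lower bound.* Let $H$ be a minimizer. If $H=0$, use $p=h=0$. Otherwise put $g_0=\int\ell_b\,dH$, which belongs to $L^2(\varphi)$.

For $r\in(0,1)$, let $H'$ be the image of $e^{-(1-r^2)b^2/2}\,dH(b)$ under $b\mapsto rb$. Then $H'\in\mathcal H$, all its moments are finite, and $\int\ell_b(x)\,dH'(b)=g_0(rx)$.

Take $h=0$, $p=rH'(\mathbb R)/\sqrt N$ and $U=\theta+U'$, where $U'\sim H'/H'(\mathbb R)$. In probability,

$$|B|/\sqrt N\to rH'(\mathbb R)<\kappa,\qquad |b|^2/\sqrt N\to r\int b^2\,dH'<\rho .$$

Hence $\pi_0\to0$, and Lemma 2 applies with $g(x)=tx-rg_0(rx)$. Dilation by $r\le1$ has norm at most $r^{-1/2}$ on $L^2(\varphi)$, so it tends strongly to the identity as $r\to1$. Thus $\|g\|_\varphi\to D$.

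*Strict inequality.* Let $\kappa>0$, so that $\beta>0$. If $\beta<t$, then $\rho<\infty$, and the Cauchy–Schwarz inequality gives

$$E[\xi g_H(\xi)]=t-\int b\,dH\ge t-\beta.$$

Whatever the value of $\beta$, the inequality $D\le(t-\beta)_+$ would therefore force $g_H$ to be a multiple of $x$. Then $\int\ell_b(x)\,dH=ax$ for some $a$.

Multiplying by $\varphi$ and taking Fourier transforms gives $\int\sin(ub)\,dH(b)=au$ for all $u$. The left side is bounded, so $a=0$. But then $D=t>(t-\beta)_+$, a contradiction.

*(iii)* Apply the lower bound construction to a mass $\kappa'$ at the point $t/\kappa'$. As $\kappa'\to\infty$, both its second moment and $\|g_H\|_\varphi$ tend to 0. $\square$

### A.6. Proof of Theorem 3

*Lower bound.* If $\kappa=0$, take $p=h=0$. Otherwise let $H$ have density $2t(b-c)_+\varphi(b)$, with $c=0$ if $\kappa\ge t\sqrt{2/\pi}$. Its mass is at most $\kappa$.

Fix $r,h\in(0,1)$. Take $p=rH(\mathbb R)/\sqrt N$ and $U=\theta+hU'$, where $U'\sim H/H(\mathbb R)$. Then $|B|\le k$ with probability tending to 1, and $|b|^2=O_P(\sqrt N)=o_P(m/N)$. Hence $\pi_0\to0$.

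Let $\mathcal M_hF(x)=EF(hx+\sqrt{1-h^2}\,\xi)$. This operator is self-adjoint on $L^2(\varphi)$ and tends strongly to the identity as $h\to1$. The odd part of $2t(x-c)_+$ is $t(x-\psi_c(x))$, so

$$g_N\to tx-rt\,\mathcal M_h(x-\psi_c).$$

This limit tends to $t\psi_c$ as $r,h\to1$, and Lemma 2 gives the bound.

*Upper bound.* Let $\kappa<t\sqrt{2/\pi}$, and let $\psi$ be nondecreasing and concave on $[0,\infty)$. As $\omega$ increases, $E\psi'(\omega\xi)$ does not increase and $E\psi^2(\omega\xi)$ does not decrease. Since $\omega\le1$, Lemma 5, applied along subsequences, bounds the limiting risk by

$$\Phi\Big(-\frac{tE\psi'(\xi)-\kappa\sup|\psi|}{\|\psi\|_\varphi}\Big)$$

whenever the numerator is positive. Let $\psi$ tend to $\psi_c$ through such functions. The numerator tends to

$$tE[\xi\psi_c(\xi)]-\kappa c=t\|\psi_c\|_\varphi^2+2tc\,E(\xi-c)_+-\kappa c=t\|\psi_c\|_\varphi^2 .$$

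If $\kappa=0$, use a finite $c$ and then let $c\to\infty$. $\square$

### A.7. Proof of Theorem 4

In the upper bounds, constants may depend on $\delta$.

*The centroid rule.* Take $T=\lfloor\gamma_0N\rfloor$ with $\gamma_0$ small, and then take $\varepsilon_0$ small. Suppose that

$$\alpha^2\ge C_1\big(1+\sqrt{m/N}+\sqrt\varepsilon\,m/N\big).$$

For large $C_1$, (6), Markov's inequality and Lemmas 3 and 4 show that, with probability at least $1-\delta/2$, $yW$ has conditional mean at least $N\alpha^2/2$ and conditional variance at most $CN(m+N\alpha^2)$. The risk is then at most $\delta$. This settles $k=0$, so in the next two steps $1/N\le\varepsilon\le\varepsilon_0$.

*A subsample.* Choose $j=\lfloor\delta/(4\varepsilon)\rfloor$ observations at random from each group. They include an outlier with probability at most $\delta/2$. By the case $k=0$, the untrimmed centroid rule on the clean subsample errs with probability at most $\delta/2$ if $\alpha^2\ge C_1(1+\sqrt{\varepsilon m})$. This completes the upper bound for linear rules.

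*The vote.* By symmetry, let $y=1$. The outliers change $W_{\rm vote}$ by at most $4\varepsilon$. Given $z_0$, the clean vote has variance at most $2/n$.

A clean pair contributes the sign of $\langle2\mu+z_i-z_j,w\rangle$, where $w=\mu+z_0-(z_i+z_j)/2$ is independent of $z_i-z_j$. The conditional mean of the clean vote is therefore

$$E\big[2\Phi(\zeta/\sigma)-1\mid z_0\big],\qquad \zeta=\sqrt2\,\langle\mu,w\rangle,\quad \sigma=|\Sigma^{1/2}w| .$$

Given $z_0$, the variances of $\zeta$ and $\sigma$ are at most $\alpha^2$ and 1. Put $\sigma_0=E(\sigma\mid z_0)$ and $\sigma_1=\max(\sigma_0,\alpha^2)$. For large $\alpha$, with probability at least $1-\delta/2$,

$$E(\zeta\mid z_0)\ge\alpha^2,\qquad \sigma_0\le C(\alpha+\sqrt m).$$

Fix such a $z_0$. The event $\{\zeta\ge\alpha^2/2,\ \sigma\le2\sigma_0\}$ has probability at least $1/4$. The positive part of $2\Phi(\zeta/\sigma)-1$ thus has mean at least $\alpha^2/(C\sigma_1)$.

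If $\sigma_0\le\alpha^2$, the negative part has mean at most $P(\zeta<0)\le\alpha^{-2}$. Otherwise its mean is at most

$$P(\sigma<\sigma_0/2)+2E\zeta_-/\sigma_0\le4/\sigma_0^2+2\alpha/\sigma_0.$$

Both bounds are $O(\alpha/\sigma_1)$. For large $\alpha$, the conditional mean of the clean vote is consequently at least $C^{-1}\min(1,\alpha^2/\sqrt m)$. By Chebyshev's inequality, the risk is at most $\delta$ if $\varepsilon_0$ is small and $\alpha^2\ge C_1(1+\sqrt{m/N}+\varepsilon\sqrt m)$.

*Lower bounds.* We may assume that $N$ exceeds a large constant. For $k\ge1$ this follows from $\varepsilon\le\varepsilon_0$. For $k=0$ it follows because more observations cannot increase the minimax risk.

Every risk is at least the Bayes error $\Phi(-\alpha)$. This handles the term 1 in the thresholds, and also the case of bounded $m/N$. So let $m/N$ exceed a large constant. In each remaining case $\alpha^2\le c_0m/N$, and we shall take $h\le1/2$. All terms of $\eta$ other than $pE|U|$ are then small.

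(a) Suppose that $\alpha^2\le c_0\sqrt{m/N}$. Take $p=h=0$. The total variation distance in Lemma 1(a) is at most $\sqrt N\theta\le2c_0$.

(b) Suppose that $\alpha^2\le c_0\min(\sqrt\varepsilon\,m/N,\ \varepsilon\sqrt m)$. Take $h=\frac12\min\{1,\sqrt{m/(Nk)}\}$, so that $\theta\le3c_0\varepsilon h$. Let $\varphi_h$ be the $\mathcal N(0,h^2)$ density. Choose $p$ and $U$ so that $p$ times the density of $\theta-U$ equals

$$(1-p)\,\big[\varphi_h(\cdot+\theta)-\varphi_h(\cdot-\theta)\big]_+ .$$

Then $f$ is the convolution of $(1-p)\max\{\varphi_h(\cdot-\theta),\varphi_h(\cdot+\theta)\}$ with $\mathcal N(0,1-h^2)$. Hence $f=f_-$.

Writing the difference of densities as an integral of $\varphi_h'$ gives $p\le\theta/h$ and $pEU^2\le C\theta h$. Therefore

$$E|B|\le3c_0k,\qquad E|b|^2\le Cc_0m/N,\qquad pE|U|\le Cc_0.$$

Markov's inequality gives $\pi_0\le Cc_0$, and Lemma 1(a) yields the bound for $R_U$.

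(c) Suppose that $\alpha^2\le c_0\min(\sqrt\varepsilon\,m/N,\ \sqrt{\varepsilon m})$. Take $h=0$, $p=c_0\varepsilon$ and $u=\theta/p$. Then

$$E|B|=c_0k,\qquad E|b|^2\le2c_0m/N,\qquad pu\le2c_0,\qquad u\sqrt p\le\sqrt{2c_0}.$$

Again $\pi_0\le Cc_0$, and Lemma 1(b) yields the bound for linear rules. $\square$
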